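\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{example}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}
\newenvironment{remark}{\par\medskip\noindent{\it Remark:~}}{\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathrm E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dTV}{\operatorname{d}_{\mathrm{TV}}}
\newcommand{\dL}{\operatorname{d}_{\mathrm L}}
\newcommand{\ETV}{\operatorname{ETV}}
\newcommand{\EL}{\operatorname{EL}}
\newcommand{\EW}{\operatorname{EW}}

\title{Strong inconsistency is one-dimensional and rules out\\ weak approximation by proper posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

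\begin{document}
\maketitle

\begin{abstract}
Druilhet and Saint Loubert Bi\'e proved that a formal posterior with strong inconsistency of extent $\delta^*$ lies at expected total variation distance at least $\delta^*/2$ from every proper posterior. A strongly inconsistent prior is therefore not permissible. This leaves open whether such a posterior can be approximated in the sense of weak convergence.

We show that it cannot. For every $\varepsilon>0$ there is one real parameter whose formal posterior is at expected L\'evy distance at least $\delta^*/2-\varepsilon$ from its posterior under every proper prior. No regularity is assumed and the constant is optimal. Weak approximation of the full posterior also fails, in every separable metric for which the model is uniformly continuous. Moreover, these weak forms of permissibility are equivalent to permissibility in total variation, and strong inconsistency holds exactly when the formal Bayes estimator of some real parameter, under log-cosh loss, is uniformly improved by a constant shift.

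Finally, we construct a discrete model in which strong inconsistency is almost maximal and yet one sequence of proper priors approximates the posterior probability of every fixed event. The real parameter therefore cannot be replaced by a finite-valued one.
\end{abstract}

\section{Introduction}

An improper prior is usually defended as a convenient substitute for a diffuse proper prior. The defence is convincing if the two posteriors are close for the observations that the proper prior predicts. \citet{stone1970} studied this requirement in invariant models, with closeness measured in total variation. \citet{bergerbernardosun2009} used the Kullback--Leibler (KL) divergence and truncations to compact sets, and called the priors that meet the requirement \emph{permissible}.

The classical obstruction is \emph{strong inconsistency} \citep{stone1976}: some bounded function of the parameter and the data has posterior expectations that all exceed its sampling expectations by a fixed margin. It is equivalent to the existence of a Dutch book, and it affects priors in common use, such as the Jeffreys prior for a covariance matrix \citep{eatonfreedman2004}. \citet{heathsudderth1989} showed that an inference is coherent exactly when proper posteriors approximate it in expected total variation (ETV); see also \citet{bertirigo1994}.

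The closest work to ours is \citet{dsb2026}. Building on \citet{bidr2016}, these authors define KL- and TV-permissibility through monotone approximations of the prior. Their main result (Theorem~9 and Proposition~10 there) is that a strongly inconsistent prior $\pi$ has neither property, because
\begin{equation}\label{eq.source}
\ETV(\nu,\pi)\ \ge\ \tfrac12\,\delta^*\qquad\text{for every proper prior }\nu,
\end{equation}
where $\delta^*$ is the extent of the inconsistency.

All these results concern total variation or a stronger discrepancy. Two distributions can be mutually singular and still have almost the same distribution function. Hence \eqref{eq.source} does not exclude that proper posteriors approximate the formal one weakly, or that they reproduce the posterior distribution function of any given real parameter. For many purposes this would be a sufficient justification. The proof of \eqref{eq.source} says nothing on this point, since it integrates the function that exhibits the inconsistency, and that function is only measurable.

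Our main result, Theorem~\ref{thm.main}, excludes both possibilities. In \eqref{eq.source}, the total variation distance between the full posteriors can be replaced by the \emph{L\'evy distance between the posteriors of one real parameter}, with an arbitrarily small loss in the constant. The parameter depends neither on $\nu$ nor on the data, and it is continuous when the model is. We also obtain a positive lower bound in the bounded Lipschitz distance, for every separable metric in which the model is uniformly continuous. This covers the Euclidean metric in all location models and the Fisher--Rao metric in regular models. Inequality \eqref{eq.source} is an immediate consequence. We know of no earlier general lower bound for such weak distances.

The proof rests on a structural fact: up to an arbitrarily small loss, the function exhibiting an inconsistency can be taken to be a logistic function of a difference $\phi(\theta)-\psi(x)$. For finite matrices, the logistic form is the familiar one of the maximum entropy matrix with given margins \citep[see][]{barvinok2012}. Here the margins have infinite mass. We construct $\phi$ and $\psi$ by a truncated monotone iteration, a device that goes back to the work of \citet{fortet1940} on the Schr\"odinger system \citep[see][]{leonard2019}. The main step is an estimate that keeps the iteration from diverging. The same construction shows that the weak notions of permissibility coincide with TV-permissibility (Theorem~\ref{thm.equiv}), and it characterizes strong inconsistency through point estimation (Corollary~\ref{cor.shift}).

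Section~\ref{section.limits} fixes the framework and introduces the weak criteria. Section~\ref{section.main} contains the reduction to one real parameter, the main theorem and the equivalence of the permissibility notions. Section~\ref{section.models} treats two contrasting models: in the first the posterior mean already reveals the inconsistency, and in the second no fixed event does. The longer proofs are in the Appendix.

\section{Improper priors as weak limits of proper priors}
\label{section.limits}

We work in the setting of \citet{dsb2026}. The parameter space $\Theta$ is locally compact, Hausdorff and $\sigma$-compact, and $\pi$ is a Radon measure with $\pi(\Theta)=\infty$. The sampling law $P_\theta$ has a jointly measurable density $p(x\mid\theta)$ with respect to a $\sigma$-finite measure $dx$ on $\X$. We assume that $p(x)=\int p(x\mid\theta)\,\pi(d\theta)$ lies in $(0,\infty)$ for every $x$, so that the formal posterior $\pi(d\theta\mid x)=p(x\mid\theta)\pi(d\theta)/p(x)$ is proper. All functions are measurable, and $\dTV(\mu,\mu')=\sup_U|\mu(U)-\mu'(U)|$. The model is \emph{continuous} if $\theta\mapsto P_\theta$ is continuous for $\dTV$.

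Put $J(d\theta,dx)=p(x\mid\theta)\,\pi(d\theta)\,dx$ and
\[
\E_\theta H=\int H(\theta,x)\,p(x\mid\theta)\,dx,\qquad
\E^x H=\int H(\theta,x)\,\pi(d\theta\mid x).
\]
If $H$ is nonnegative or $J$-integrable, then
\begin{equation}\label{eq.fubini}
\int H\,dJ=\int \E_\theta H\;\pi(d\theta)=\int \E^xH\;p(x)\,dx .
\end{equation}
A proper prior is any probability measure $\nu$ on $\Theta$. Its marginal density is $p_\nu$ and its posterior is $\nu(\cdot\mid x)$. For $H:\Theta\times\X\to[0,1]$, Fubini's theorem gives
\begin{align}
\Delta_\nu(H)&:=\int\Big\{\int H(\theta,x)\,\pi(d\theta\mid x)-\int H(\theta,x)\,\nu(d\theta\mid x)\Big\}\,p_\nu(x)\,dx\nonumber\\
&\phantom{:}=\int \E^xH\;p_\nu(x)\,dx-\int\E_\theta H\;\nu(d\theta).\label{eq.Delta}
\end{align}

\subsection{$mq$-vague convergence and TV-permissible priors}

A sequence of proper priors $(\pi_n)$ converges \emph{$mq$-vaguely} to $\pi$ if $a_n\pi_n=F_n\pi$ for some constants $a_n>0$ and functions $0\le F_n\uparrow1$, $\pi$-almost everywhere. We then call $(\pi_n)$ an \emph{approximating sequence}. Truncations to compact sets increasing to $\Theta$ are examples. Every approximating sequence satisfies
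\begin{equation}\label{eq.mq}
a_n\to\infty,\qquad \pi_n\le\pi/a_n,\qquad p_{\pi_n}\le p/a_n .
\end{equation}
Let
\[
\ETV(\nu,\pi)=\int\dTV\big(\nu(\cdot\mid x),\pi(\cdot\mid x)\big)\,p_\nu(x)\,dx .
\]
The prior $\pi$ is \emph{TV-permissible} if $\ETV(\pi_n,\pi)\to0$ for some approximating sequence. KL-permissibility is defined in the same way from $\operatorname{KL}(\pi_n(\cdot\mid x)\,\|\,\pi(\cdot\mid x))$, and it implies TV-permissibility by Pinsker's inequality.

The following lemma will be used to produce approximating sequences.

\begin{lemma}\label{lemma.glue}
Let $\nu_k$ be proper priors with $\nu_k\le\pi/M_k$ and $M_k\to\infty$. There are a subsequence $(\nu_{k_n})$ and an approximating sequence $(\pi_n)$ such that $\dTV(\pi_n,\nu_{k_n})\le1/n$.
\end{lemma}

\begin{proof}
Write $M_k\nu_k=f_k\pi$ with $0\le f_k\le1$, and take compact sets $K_n\uparrow\Theta$. Start from $F_0=0$ and $k_0=0$. Choose $k_n>k_{n-1}$ with $M_{k_n}\ge n\{\int F_{n-1}\,d\pi+\pi(K_n)\}$, and put $F_n=\max(F_{n-1},\one_{K_n},f_{k_n})$. Then $F_n\uparrow1$ and $a_n:=\int F_n\,d\pi\le(1+1/n)M_{k_n}$. Hence $\pi_n:=F_n\pi/a_n\ge\nu_{k_n}/(1+1/n)$, which gives the bound.
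\end{proof}

\subsection{Integrated weak convergence modes}

\subsubsection{Expected L\'evy distance for a real parameter}

A \emph{real parameter} is a function $\phi:\Theta\to\R$. We write $\nu^\phi(\cdot\mid x)$ and $\pi^\phi(\cdot\mid x)$ for its posterior laws. The L\'evy distance $\dL(\mu,\mu')$ between two laws on $\R$ is the infimum of the numbers $\ell>0$ such that, for all $t$,
\[
\mu\big((t+\ell,\infty)\big)\le\mu'\big((t,\infty)\big)+\ell
\quad\text{and}\quad
\mu'\big((t+\ell,\infty)\big)\le\mu\big((t,\infty)\big)+\ell .
\]
It metrizes weak convergence, and it is at most the Kolmogorov, Prokhorov and total variation distances. Define
\[
\EL_\phi(\nu,\pi)=\int\dL\big(\nu^\phi(\cdot\mid x),\pi^\phi(\cdot\mid x)\big)\,p_\nu(x)\,dx .
\]
We say that $\pi$ is \emph{permissible for $\phi$} if $\EL_\phi(\pi_n,\pi)\to0$ for some approximating sequence, which may depend on $\phi$.

\begin{lemma}\label{lemma.levy}
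If $G:\R\to[0,1]$ is nondecreasing and $\eta$-Lipschitz, then $\int G\,d\mu-\int G\,d\mu'\le(1+\eta)\dL(\mu,\mu')$.
\end{lemma}

\begin{proof}
Let $\ell>\dL(\mu,\mu')$. Each set $\{G>y\}$ is empty, $\R$, or of the form $(t,\infty)$. Therefore $\mu\{u:G(u-\ell)>y\}\le\mu'\{G>y\}+\ell$. Integrate over $y\in(0,1)$ and use $G(u)\le G(u-\ell)+\eta\ell$.
\end{proof}

\subsubsection{Expected weak distance for the full parameter}

Throughout, $\rho$ denotes a separable metric or pseudometric on $\Theta$ whose balls are measurable. Let
\[
\operatorname{d}_\rho(\mu,\mu')=\sup\Big\{\int G\,d\mu-\int G\,d\mu'\ :\ 0\le G\le1,\ |G(\theta)-G(\theta')|\le\rho(\theta,\theta')\Big\}.
\]
This is a version of the bounded Lipschitz distance, which metrizes weak convergence \citep[Section~11.3]{dudley2002}. By separability, the supremum can be restricted to a fixed countable family. We may therefore define
\[
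\EW_\rho(\nu,\pi)=\int\operatorname{d}_\rho\big(\nu(\cdot\mid x),\pi(\cdot\mid x)\big)\,p_\nu(x)\,dx .
\]
We call $\pi$ \emph{$\rho$-permissible} if $\EW_\rho(\pi_n,\pi)\to0$ for some approximating sequence. The model is \emph{uniformly continuous for $\rho$} if
\[
\omega(r)=\sup\{\dTV(P_\theta,P_{\theta'}):\rho(\theta,\theta')<r\}
\]
tends to $0$ with $r$. Every location model is uniformly continuous for the Euclidean metric, because translation is continuous in $L^1$. A regular model satisfies $\omega(r)\le r/2$ for its Fisher--Rao distance, by the Cauchy--Schwarz inequality.

Clearly,
\begin{equation}\label{eq.order}
\EL_\phi(\nu,\pi)\le\ETV(\nu,\pi),\qquad \EW_\rho(\nu,\pi)\le\ETV(\nu,\pi).
\end{equation}
Weak convergence along a sequence does not imply ETV convergence, even for compact truncations in the normal model.

\begin{example}\label{example.comb}
Let $X\mid\theta\sim\mathcal N(\theta,1)$, let $\pi$ be Lebesgue measure and let $\rho$ be Euclidean. Put $r_n=n!$ and $C_n=\bigcup_{j\in\mathbb Z}[2j/n,(2j+1)/n]$. Let $\pi_n$ be uniform on
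\[
K_n=[-r_{n-1},r_{n-1}]\cup\big(C_n\cap[-r_n,r_n]\big).
\]
With marginal probability tending to one, $2r_{n-1}\le|x|\le r_n-r_{n-1}$. Translation by $1/n$ exchanges $C_n$ and its complement up to a null set. Hence
\[
\int_{K_n}G(\theta)\,\pi(d\theta\mid x)=\tfrac12\int G(\theta)\,\pi(d\theta\mid x)+o(1),
\]
uniformly over such $x$ and over $1$-Lipschitz functions $G$ with values in $[0,1]$. It follows that $\EW_\rho(\pi_n,\pi)\to0$, whereas $\ETV(\pi_n,\pi)\to1/2$.
\end{example}

\section{Strong inconsistency and weakly permissible priors}
\label{section.main}

For $h:\Theta\times\X\to[-1,1]$, put
\[
\beta_h=\inf_x\E^xh,\qquad\alpha_h=\sup_\theta\E_\theta h,\qquad\delta^*=\sup_h(\beta_h-\alpha_h).
\]
The prior $\pi$ is \emph{strongly inconsistent} if $\delta^*>0$, and $\delta^*$ is the \emph{extent of inconsistency}. We first recall an example in which the inconsistency is a plain overestimation of a real parameter. We then show that every strong inconsistency is of this kind.

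\subsection{Stone's exponential prior}
\label{section.stone}

Let $X\mid\theta\sim\mathcal N(\theta,1)$ and $\pi(d\theta)=e^{a\theta}d\theta$ with $a>0$ \citep{stone1976}. The formal posterior is $\mathcal N(x+a,1)$, and the formal Bayes estimator $x+a$ is uniformly improved by subtracting $a$. With $\Phi$ the standard normal distribution function, $h=\operatorname{sign}(\theta-x-a/2)$ satisfies $\beta_h=-\alpha_h=2\Phi(a/2)-1$.

The priors $\pi_n=\mathcal N(an,n)$ form an approximating sequence. As in \citet{wallstrom2007}, their marginals are $\mathcal N(an,n+1)$ and their posteriors are $\mathcal N\big(x-\frac{x-an}{n+1},\frac n{n+1}\big)$. Thus
\[
\ETV(\pi_n,\pi)\longrightarrow\dTV\big(\mathcal N(0,1),\mathcal N(a,1)\big)=2\Phi(a/2)-1 .
\]
Together with \eqref{eq.source}, this gives
\begin{equation}\label{eq.sharp}
\lim_n\ETV(\pi_n,\pi)=\tfrac12\delta^*=2\Phi(a/2)-1 .
\end{equation}

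\subsection{Reduction to one real parameter}

Let $\sigma(u)=1/(1+e^{-u})$. For $\phi:\Theta\to\R$ and $\psi:\X\to\R$, we write $\sigma(\phi-\psi)$ for the function $(\theta,x)\mapsto\sigma(\phi(\theta)-\psi(x))$.

\begin{prop}\label{prop.logistic}
Let $0<\eta\le1/2$. Suppose that $H:\Theta\times\X\to[0,1]$, $A:\Theta\to[\eta,1-\eta]$ and $B:\X\to[\eta,1-\eta]$ satisfy
\[
\E_\theta H\le A(\theta),\qquad \E^xH\ge B(x)+\eta\qquad\text{for all }\theta,x .
\]
Then there are $\phi:\Theta\to\R$ and $\psi:\X\to\R$ such that
\[
\E_\theta\,\sigma(\phi-\psi)\le A(\theta),\qquad\E^x\sigma(\phi-\psi)=B(x)\qquad\text{for all }\theta,x .
\]
If $A$ and the model are continuous, then $\phi$ can be chosen continuous.
\end{prop}

The proof is in Appendix~\ref{appendix.logistic}. To interpret the result, let $Z$ be an independent standard logistic variable. The randomized one-sided statement ``$\phi(\theta)\ge\psi(x)+Z$'' then has posterior probability $B(x)$ and frequentist coverage at most $A(\theta)$.

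A first consequence concerns estimation under the loss $L(u)=\log\cosh u$. The formal Bayes estimator $\widehat\phi(x)$ of $\phi$ is the minimizer of $y\mapsto\E^x\{L(\phi-y)-L(\phi)\}$, that is, the unique root of $\E^x\tanh(\phi-y)=0$. Since $L$ is $1$-Lipschitz, no moment condition is needed, either here or for the risk difference below.

\begin{cor}\label{cor.shift}
The prior $\pi$ is strongly inconsistent if and only if there are a real parameter $\phi$ and a constant $t>0$ such that $\widehat\phi-t$ uniformly improves on $\widehat\phi$:
\begin{equation}\label{eq.shift}
\sup_\theta\ \E_\theta\big\{L(\phi-\widehat\phi+t)-L(\phi-\widehat\phi)\big\}<0 .
\end{equation}
\end{cor}

\begin{proof}
Suppose that $\beta_h>\alpha_h$, and put $\eta=(\beta_h-\alpha_h)/16\le1/8$. Proposition~\ref{prop.logistic} applies with $H=\frac12+\eta+(h-\beta_h)/8$, $A=\frac12-\eta$ and $B=\frac12$. Divide the resulting $\phi$ and $\psi$ by $2$. Since $\tanh(u/2)=2\sigma(u)-1$, we obtain
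\[
\E^x\tanh(\phi-\psi)=0,\qquad\E_\theta\tanh(\phi-\psi)\le-2\eta .
\]
Thus $\psi=\widehat\phi$. We have $L(u+t)-L(u)=\log(\cosh t+\sinh t\,\tanh u)$. Choose $t$ with $\tanh t=2\eta$. By Jensen's inequality, the left side of \eqref{eq.shift} is at most
\[
\log(\cosh t-2\eta\sinh t)=\tfrac12\log(1-4\eta^2)<0 .
\]
Conversely, assume \eqref{eq.shift} and put $h=\{L(\phi-\widehat\phi+t)-L(\phi-\widehat\phi)\}/t$. Then $|h|\le1$ and $\alpha_h<0$, while $\beta_h\ge0$ by the definition of $\widehat\phi$.
\end{proof}

A link between coherence and uniform domination, for general bounded losses, goes back to \citet{heathsudderth1978}. In Corollary~\ref{cor.shift} the loss is fixed, the estimand is real, and the improvement is a constant shift.

\subsection{Strong inconsistency and weak approximation}

We can now state the main result.

\begin{thm}\label{thm.main}
Let $\pi$ be strongly inconsistent, with extent $\delta^*$.
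\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, there is a real parameter $\phi$ such that
\[
\EL_\phi(\nu,\pi)\ \ge\ \tfrac12\delta^*-\varepsilon\qquad\text{for every proper prior }\nu .
\]
If the model is continuous, $\phi$ can be chosen continuous.
\item[(ii)] For every $\rho$,
\[
\EW_\rho(\nu,\pi)\ \ge\ \int_0^1\big(\tfrac12\delta^*-\omega(r)\big)_+\,dr\qquad\text{for every proper prior }\nu .
\]
\end{enumerate}
In particular, there is a real parameter for which $\pi$ is not permissible, and $\pi$ is not $\rho$-permissible whenever the model is uniformly continuous for $\rho$.
\end{thm}

\begin{proof}
Given $h$ with $|h|\le1$, apply Proposition~\ref{prop.bounds} below to $H=(1+h)/2$ and the constants $A=(1+\alpha_h)/2$ and $B=(1+\beta_h)/2$. Then $\Gamma(\nu)=(\beta_h-\alpha_h)/2$ for all $\nu$, and we may take $\kappa=0$. Choosing $\beta_h-\alpha_h$ close to $\delta^*$ gives (i). For (ii), take the supremum over $h$ and then over $s$, recalling that $\omega$ is nondecreasing.
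\end{proof}

By \eqref{eq.order}, letting $\varepsilon\to0$ in (i) gives back \eqref{eq.source}, and with it the main theorem of \citet{dsb2026}. By \eqref{eq.order} and \eqref{eq.sharp}, the constant $\delta^*/2$ in (i) cannot be increased for any value of $\delta^*\in(0,2)$. For the Fisher--Rao distance of a regular model, (ii) gives $\EW_\rho(\nu,\pi)\ge\min(\delta^*,1)^2/4$ in every dimension.

\begin{prop}\label{prop.bounds}
Let $H:\Theta\times\X\to[0,1]$, $A:\Theta\to[0,1]$ and $B:\X\to[0,1]$ satisfy
\begin{equation}\label{eq.feasible}
\E_\theta H\le A(\theta),\qquad\E^xH\ge B(x)\qquad\text{for all }\theta,x,
\end{equation}
and put $\Gamma(\nu)=\int B\,p_\nu\,dx-\int A\,d\nu$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, there is a real parameter $\phi$ such that $\EL_\phi(\nu,\pi)\ge\Gamma(\nu)-\varepsilon$ for every proper $\nu$. It can be chosen continuous if $A$ and the model are continuous.
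\item[(ii)] Suppose that $|A(\theta)-A(\theta')|\le\kappa\,\dTV(P_\theta,P_{\theta'})$ for some $\kappa\ge0$ and all $\theta,\theta'$. Then, for every $\rho$, every proper $\nu$ and every $s\in[0,1]$,
\[
\EW_\rho(\nu,\pi)\ge\int_0^s\big\{\Gamma(\nu)-(1+\kappa)\,\omega(r)\big\}\,dr .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $0<\eta<1/3$ and put
\[
H'=(1-3\eta)H+2\eta,\qquad A'=(1-3\eta)A+2\eta,\qquad B'=(1-3\eta)B+\eta .
\]
Proposition~\ref{prop.logistic} applies to $(H',A',B')$ and provides $\phi$ and $\psi$. Since $\Gamma(\nu)\le1$,
\begin{equation}\label{eq.gap}
\int B'p_\nu\,dx-\int A'\,d\nu=(1-3\eta)\Gamma(\nu)-\eta\ge\Gamma(\nu)-4\eta .
\end{equation}

(i) For each $x$, the map $u\mapsto\sigma(\eta u-\psi(x))$ is nondecreasing and $\eta$-Lipschitz. By \eqref{eq.Delta}, \eqref{eq.gap} and Lemma~\ref{lemma.levy},
\[
\Gamma(\nu)-4\eta\le\Delta_\nu\big(\sigma(\phi-\psi)\big)\le(1+\eta)\EL_{\phi/\eta}(\nu,\pi)\le\EL_{\phi/\eta}(\nu,\pi)+\eta .
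\]
The parameter $\phi/\eta$ has the required property when $5\eta\le\varepsilon$.

(ii) For $r>0$, define
\[
\phi_r(\theta)=\sup\{\phi(\theta'):\rho(\theta,\theta')<r\},\qquad H_r=\sigma(\phi_r-\psi),
\]
with $\sigma(+\infty)=1$. The inequality $\phi_r(\theta)>t$ means that the $\rho$-distance from $\theta$ to $\{\phi>t\}$ is less than $r$. Hence $\phi_r(\theta)$ is jointly measurable in $(r,\theta)$.

Since $\phi_r\ge\phi$, we have $\E^xH_r\ge B'(x)$. To bound $\E_\theta H_r$, choose points $\theta_j$ with $\rho(\theta,\theta_j)<r$ and $\phi(\theta_j)\to\phi_r(\theta)$. The same points serve for every $x$, and this is where the reduction to a real parameter is used. By dominated convergence,
\begin{align*}
\E_\theta H_r&=\lim_j\int\sigma\big(\phi(\theta_j)-\psi(x)\big)\,P_\theta(dx)\\
&\le\limsup_j\big\{A'(\theta_j)+\dTV(P_\theta,P_{\theta_j})\big\}\le A'(\theta)+(1+\kappa)\,\omega(r).
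\end{align*}
By \eqref{eq.Delta} and \eqref{eq.gap}, it follows that $\Delta_\nu(H_r)\ge\Gamma(\nu)-4\eta-(1+\kappa)\omega(r)$.

Now put $\overline H=\int_0^sH_r\,dr$, which takes values in $[0,1]$. If $\rho(\theta,\theta')=v$, then $H_r(\theta,x)\le H_{r+v}(\theta',x)$, and so
\[
\overline H(\theta,x)\le\int_0^{s+v}H_r(\theta',x)\,dr\le\overline H(\theta',x)+v .
\]
Thus $\overline H(\cdot,x)$ is $1$-Lipschitz for every $x$. Consequently $\EW_\rho(\nu,\pi)\ge\Delta_\nu(\overline H)=\int_0^s\Delta_\nu(H_r)\,dr$. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
Some relation between $\rho$ and the model is needed in Theorem~\ref{thm.main}(ii). On $\Theta=\mathbb N$ with $\rho(\theta,\theta')=|2^{-\theta}-2^{-\theta'}|$, every improper prior is $\rho$-permissible. Indeed, by \eqref{eq.mq}, both posteriors give a fixed finite set a mass that tends to $0$ in mean, and the complement of a large finite set has small diameter.
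\end{remark}

\subsection{Equivalence of the permissibility notions}

Example~\ref{example.comb} shows that weak convergence and ETV convergence differ along a given sequence. Nevertheless, they single out the same priors. Define
\[
\tau=\inf_{(\pi_n)}\ \liminf_n\ \ETV(\pi_n,\pi),
\]
where, here and below, the infimum runs over all approximating sequences. The next result does not assume strong inconsistency.

\begin{thm}\label{thm.equiv}
For every improper prior $\pi$ with proper posteriors,
\begin{equation}\label{eq.tau}
\sup_\phi\ \inf_{(\pi_n)}\ \liminf_n\ \EL_\phi(\pi_n,\pi)=\tau,
\end{equation}
and, for every $\rho$,
\begin{equation}\label{eq.tau.rho}
\int_0^1\big(\tau-2\omega(r)\big)_+\,dr\ \le\ \inf_{(\pi_n)}\ \liminf_n\ \EW_\rho(\pi_n,\pi)\ \le\ \tau .
\end{equation}
Consequently, $\pi$ is TV-permissible if and only if it is permissible for each real parameter separately. In a continuous model, continuous parameters suffice. If the model is uniformly continuous for $\rho$, then $\pi$ is TV-permissible if and only if it is $\rho$-permissible.
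\end{thm}

\begin{proof}
The upper bounds follow from \eqref{eq.order}. For the lower bounds, apply Proposition~\ref{prop.bounds}, with $\kappa=1$, to the functions given by Lemma~\ref{lemma.witness} below. Then let $c\uparrow\tau$ and $\varepsilon\downarrow0$, and optimize over $s$. In a continuous model, the function $A$ of the lemma is continuous, so $\phi$ can be chosen continuous.

If $\pi$ is TV-permissible, the weak properties hold by \eqref{eq.order}. If it is not, then $\tau>0$ by Lemma~\ref{lemma.witness}, and they fail by \eqref{eq.tau} and \eqref{eq.tau.rho}.
\end{proof}

\begin{lemma}\label{lemma.witness}
Some approximating sequence satisfies $\ETV(\pi_n,\pi)\to\tau$. Moreover, for every $c<\tau$ there are $[0,1]$-valued functions $H,A,B$ satisfying \eqref{eq.feasible} such that
\[
|A(\theta)-A(\theta')|\le\dTV(P_\theta,P_{\theta'})\quad\text{for all }\theta,\theta',
\]
and $\liminf_n\Gamma(\pi_n)\ge c$ for every approximating sequence.
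\end{lemma}

This auxiliary lemma is a separation argument in the spirit of \citet{heathsudderth1989}. It is proved in Appendix~\ref{appendix.witness}.

\section{Two contrasting models}
\label{section.models}

The parameter in Theorem~\ref{thm.main}(i) is built from the model and the prior, and the theorem uses its whole posterior distribution function. We now ask whether a simpler summary of the posterior would do.

\subsection{A model in which the posterior mean suffices}

Let $X\mid\theta\sim\mathcal N_q(\theta,I)$ with $\Theta=\R^q$. Denote by $\widehat\theta_\pi$ and $\widehat\theta_\nu$ the posterior means. They exist because the marginal densities are finite everywhere.

\begin{prop}\label{prop.normal}
In every dimension $q$, and for every proper prior $\nu$,
\[
\int\big\|\widehat\theta_\nu(x)-\widehat\theta_\pi(x)\big\|\,p_\nu(x)\,dx\ \ge\ c_0\,\delta^*,\qquad c_0=2\Phi'(0)\simeq0.798 .
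\]
\end{prop}

\begin{proof}
The function $g=p_\nu/p$ is smooth and positive. Differentiation under the integral sign gives the classical identity $\nabla\log g=\widehat\theta_\nu-\widehat\theta_\pi$ \citep{brown1971}. By \eqref{eq.fubini}, the left side of the claim equals $\int\E_\theta\|\nabla g\|\,\pi(d\theta)$.

Put $\bar g(\theta)=\E_\theta g$. Then $\int\bar g\,d\pi=\int g\,p\,dx=1$, so $\bar g$ is finite $\pi$-almost everywhere. Where it is finite, the Gaussian $L^1$ Poincar\'e inequality \citep[Theorem~2.2]{pisier1986} states that $c_0\,\E_\theta|g-\bar g(\theta)|\le\E_\theta\|\nabla g\|$. Hence, for $|h|\le1$,
\[
\beta_h-\alpha_h\le\int h(\theta,x)\{g(x)-\bar g(\theta)\}\,dJ\le\frac1{c_0}\int\E_\theta\|\nabla g\|\,\pi(d\theta).\qedhere
\]
\end{proof}

\subsection{A model in which no fixed event suffices}

For a fixed event $U\subset\Theta$, put
\[
D(\nu,U)=\int\big|\nu(U\mid x)-\pi(U\mid x)\big|\,p_\nu(x)\,dx .
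\]
The quantity $\sup_UD(\nu,U)$ is obtained from $\ETV(\nu,\pi)$ by moving the supremum over events outside the integral. Strong inconsistency gives no lower bound for it.

\begin{prop}\label{prop.events}
For every $\varepsilon>0$, there are a discrete model on $\Theta=\{1,2,\dots\}$, an improper prior $\pi$ with proper posteriors and $\delta^*\ge2-\varepsilon$, and an approximating sequence $(\pi_n)$ such that
\[
\sup_{U\subset\Theta}D(\pi_n,U)\longrightarrow0 .
\]
\end{prop}

The construction is given in Appendix~\ref{appendix.events}. The two posteriors are nearly uniform on adjacent intervals of a random dyadic length. They are therefore nearly singular, but a fixed set has almost the same density in both intervals at most scales.

In this model, $\EL_\phi(\pi_n,\pi)\to0$ for every finite-valued $\phi$, and hence, by uniform approximation, for every bounded $\phi$. Theorem~\ref{thm.main}(i) thus becomes false, with any positive lower bound, if $\phi$ is required to be finite-valued or bounded.

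\section{Appendix}

\subsection{Proof of Proposition \ref{prop.logistic}}
\label{appendix.logistic}

\subsubsection*{Step 1: two monotone operators}

For $\phi:\Theta\to\R$ and $\psi:\X\to\R$, define $S\phi(x)$ and $T\psi(\theta)$ by
\[
\E^x\sigma\big(\phi-S\phi(x)\big)=B(x),\qquad\E_\theta\,\sigma\big(T\psi(\theta)-\psi\big)=A(\theta).
\]
As a function of the unknown, each left side is continuous and strictly monotone, with range $(0,1)$. Each equation therefore has exactly one real solution. The solutions are measurable: for instance, $\{S\phi<t\}=\{x:\E^x\sigma(\phi-t)<B(x)\}$. Both operators preserve order. Since $\pi(\cdot\mid x)\ll\pi$ and $P_\theta\ll dx$, their values do not change when their arguments are modified on null sets.

Put $\lambda=\eta/2$. We have $\sigma(u)\le\min(1,e^u)\le e^{\lambda u}$ for all $u$. Insert this in
\[
\eta\le1-B(x)=\E^x\sigma(S\phi-\phi),\qquad\eta\le A(\theta)=\E_\theta\,\sigma(T\psi-\psi).
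\]
The result is
\begin{equation}\label{eq.integrable}
e^{-\lambda S\phi(x)}\le\eta^{-1}\,\E^xe^{-\lambda\phi},\qquad e^{-\lambda T\psi(\theta)}\le\eta^{-1}\,\E_\theta\,e^{-\lambda\psi}.
\end{equation}

\subsubsection*{Step 2: the iteration}

Since $\pi$ is $\sigma$-finite, there is $\phi_0:\Theta\to\R$ with $\int e^{-\lambda\phi_0}d\pi=1$. For $k\ge0$, define
\[
\psi_k=S\phi_k,\qquad\phi_{k+1}=\min(\phi_0,T\psi_k),\qquad f_k=e^{-\lambda\phi_k},\qquad g_k=e^{-\lambda\psi_k}.
\]
We have $\phi_1\le\phi_0$, so $(\phi_k)$ and $(\psi_k)$ are nonincreasing by induction. From \eqref{eq.integrable} and \eqref{eq.fubini},
\begin{equation}\label{eq.recursion}
\int g_k\,p\,dx\le\eta^{-1}\int f_k\,d\pi,\qquad\int f_{k+1}\,d\pi\le1+\eta^{-1}\int g_k\,p\,dx .
\end{equation}
In particular, all $f_k$ and $g_k$ are $J$-integrable.

If $\phi_k(\theta)<\phi_0(\theta)$, then $k\ge1$ and $\phi_k(\theta)=T\psi_{k-1}(\theta)\ge T\psi_k(\theta)$. Hence
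\begin{equation}\label{eq.active}
\E_\theta\,\sigma(\phi_k-\psi_k)\ge A(\theta)\ge\E_\theta H\qquad\text{on }\{\phi_k<\phi_0\}.
\end{equation}

\subsubsection*{Step 3: a bound independent of $k$}

Write $u=\phi_k(\theta)-\psi_k(x)$ and consider the absolutely convergent integral
\[
I_k=\int\{H-\sigma(u)\}\,\{g_k(x)-f_k(\theta)\}\,dJ .
\]
By \eqref{eq.fubini},
\[
I_k=\int\{\E^xH-B(x)\}\,g_k\,p\,dx+\int\{\E_\theta\,\sigma(u)-\E_\theta H\}\,f_k\,d\pi .
\]
The first term is at least $\eta\int g_k\,p\,dx$. In the second, the integrand is nonnegative on $\{\phi_k<\phi_0\}$ by \eqref{eq.active}, and it is at least $-f_0$ on $\{\phi_k=\phi_0\}$. Thus
\begin{equation}\label{eq.lower}
I_k\ge\eta\int g_k\,p\,dx-1 .
\end{equation}

On the other hand, $g_k-f_k=g_k(1-e^{-\lambda u})$ has the sign of $u$. For $u>0$ we have $H-\sigma(u)\le\sigma(-u)$, and for $u<0$ we have $\sigma(u)-H\le\sigma(u)$. In both cases,
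\[
\{H-\sigma(u)\}(g_k-f_k)\le\sigma(-|u|)\,|g_k-f_k|\le g_k\,e^{-|u|}\big(e^{\lambda|u|}-1\big)\le\lambda g_k .
\]
The last step uses the convexity inequality $e^{\lambda v}-1\le\lambda(e^v-1)$. Therefore $I_k\le\lambda\int g_k\,p\,dx$. Comparing with \eqref{eq.lower}, and then using \eqref{eq.recursion}, we obtain for all $k$
\begin{equation}\label{eq.apriori}
\int g_k\,p\,dx\le\frac2\eta,\qquad\int f_k\,d\pi\le1+\frac2{\eta^2}.
\end{equation}

\subsubsection*{Step 4: passage to the limit}

By \eqref{eq.apriori} and monotone convergence, $\phi_\infty=\lim\phi_k$ is finite $\pi$-almost everywhere. Since $p>0$, the limit $\psi_\infty=\lim\psi_k$ is likewise finite $dx$-almost everywhere. Redefine both to be $0$ on the exceptional sets. Apply dominated convergence in
\[
\E^x\sigma(\phi_k-\psi_k)=B(x),\qquad\E_\theta\,\sigma(\phi_{k+1}-\psi_k)\le A(\theta).
\]
This gives $\psi_\infty=S\phi_\infty$ and $\phi_\infty\le T\psi_\infty$ almost everywhere.

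To obtain statements valid at every point, set $\phi=T\psi_\infty$ and $\psi=S\phi$. By definition, $\E^x\sigma(\phi-\psi)=B(x)$ for every $x$. Since $\phi\ge\phi_\infty$ almost everywhere, we have $\psi\ge\psi_\infty$ almost everywhere. Hence, for every $\theta$,
\[
\E_\theta\,\sigma(\phi-\psi)\le\E_\theta\,\sigma(\phi-\psi_\infty)=A(\theta).
\]

Finally, suppose that $A$ and the model are continuous. For each $t$, the function $G_t(\theta)=\E_\theta\,\sigma(t-\psi_\infty)-A(\theta)$ is then continuous. The sets $\{\phi<t\}=\{G_t>0\}$ and $\{\phi>t\}=\{G_t<0\}$ are open, so $\phi$ is continuous. \qed

\subsection{Proof of Lemma \ref{lemma.witness}}
\label{appendix.witness}

Let $\nu=f\pi$ be proper. Then $p_\nu(x)=p(x)\,\E^xf$, and $\nu(\cdot\mid x)$ has density $f/\E^xf$ with respect to $\pi(\cdot\mid x)$ for $p_\nu$-almost every $x$. Therefore
\begin{equation}\label{eq.dual}
\Delta_\nu(H)=\int H\,\{\E^xf-f(\theta)\}\,dJ,\qquad\ETV(\nu,\pi)=\max_{0\le H\le1}\Delta_\nu(H).
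\end{equation}
By \eqref{eq.Delta}, we also have $\Delta_\nu(H)=\int m_H\,d\nu$, where
\[
b_H(x)=\E^xH,\qquad m_H(\theta)=\E_\theta b_H-\E_\theta H\in[-1,1].
\]
It follows that $|\ETV(\nu,\pi)-\ETV(\nu',\pi)|\le2\dTV(\nu,\nu')$ whenever $\nu,\nu'\ll\pi$.

For $M>0$, let $\mathcal C_M$ be the set of proper priors $\nu\le\pi/M$. It is convex and nonempty. The numbers $\tau_M=\inf_{\nu\in\mathcal C_M}\ETV(\nu,\pi)$ increase with $M$ to a limit $\tau_\infty\le1$. By \eqref{eq.mq}, every approximating sequence eventually lies in $\mathcal C_M$, so $\tau\ge\tau_\infty$. Conversely, choose $\nu_k\in\mathcal C_k$ with $\ETV(\nu_k,\pi)\to\tau_\infty$. Lemma~\ref{lemma.glue} gives an approximating sequence with the same limit. Hence $\tau=\tau_\infty$, and the first assertion is proved.

Fix $M$ with $\tau_M\ge c$. We use the following case of the minimax theorem of \citet{sion1958}: for a separately continuous, separately affine function on the product of a compact convex set and a convex set, the maximum over the first set commutes with the infimum over the second. The set $\{0\le H\le1\}$ is weak-$*$ compact in $L^\infty(J)$. The bilinear form in \eqref{eq.dual} is weak-$*$ continuous in $H$, because $\E^xf-f\in L^1(J)$, and it is norm continuous in $f\in L^1(\pi)$. There is thus a function $H^*$ with values in $[0,1]$ such that, writing $b=b_{H^*}$ and $m=m_{H^*}$,
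\[
\int m\,d\nu\ge\tau_M\qquad\text{for all }\nu\in\mathcal C_M .
\]
The set $N=\{m<\tau_M\}$ has finite $\pi$-measure. Otherwise it would contain a set of finite measure at least $M$, and the normalized restriction of $\pi$ to that set would violate the last display.

Define
\[
H(\theta,x)=H^*(\theta,x)\one_{N^c}(\theta),\qquad A(\theta)=(\E_\theta b-\tau_M)_+,\qquad B(x)=\E^xH .
\]
For $\theta\notin N$ we have $0\le\E_\theta H^*\le\E_\theta b-\tau_M$. Hence \eqref{eq.feasible} holds, and
\[
A(\theta)\le\E_\theta b-\tau_M+\one_N(\theta),\qquad B(x)\ge b(x)-\pi(N\mid x).
\]
Since $0\le b\le1$, we also have $|A(\theta)-A(\theta')|\le\dTV(P_\theta,P_{\theta'})$. For any approximating sequence, $\int\E_\theta b\;\pi_n(d\theta)=\int b\,p_{\pi_n}dx$, so that \eqref{eq.mq} and \eqref{eq.fubini} give
\[
\Gamma(\pi_n)\ge\tau_M-\pi_n(N)-\int\pi(N\mid x)\,p_{\pi_n}(x)\,dx\ge\tau_M-\frac{2\pi(N)}{a_n}.
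\]
The right side tends to $\tau_M\ge c$. \qed

\subsection{Proof of Proposition \ref{prop.events}}
\label{appendix.events}

\subsubsection*{Step 1: the model}

Partition $\Theta$ into the blocks $\Theta_k=\{4^{k-1},\dots,4^k-1\}$, $k\ge1$, of sizes $n_k=3\cdot4^{k-1}$. For $\theta\in\Theta_k$, let $P^0_\theta$ be the law of the triple $x=(k,s,t)$, where $s$ is uniform on $\{0,\dots,k-1\}$ and, given $s$, $t$ is uniform on $\{\theta+1,\dots,\theta+2^s\}$. Let $\X$ be the set of triples charged by some $P^0_\theta$. Only finitely many of them share a given value of $t$. For $x=(k,s,t)$, let $Q^0_x$ be the uniform law on $\{t,\dots,t+2^s-1\}$.

Fix $C\ge\max(3,4/\varepsilon)$ and define weights by
\[
w(\theta)=1+C\theta\sum_{x:\,t\le\theta}v(x)\,Q^0_x(\theta),\qquad v(x)=Ct\sum_{\theta<t}w(\theta)\,P^0_\theta(x).
\]
These equations determine successively $w(1)$, the $v(x)$ with $t=2$, then $w(2)$, and so on. All weights are finite and positive. Put
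\[
J(\theta,x)=w(\theta)P^0_\theta(x)+v(x)Q^0_x(\theta),\qquad\pi(\theta)=\sum_xJ(\theta,x),\qquad p(x\mid\theta)=\frac{J(\theta,x)}{\pi(\theta)} .
\]
Then $1\le w(\theta)\le\pi(\theta)\le w(\theta)\{1+1/(C\theta)\}$ and $p(x)=v(x)\{1+1/(Ct)\}$. Thus $\pi$ is improper and its posteriors are proper. Moreover, $P_\theta\ge P^0_\theta/\{1+1/(C\theta)\}$ and $\pi(\cdot\mid x)\ge Q^0_x/\{1+1/(Ct)\}$, so that
\begin{equation}\label{eq.close}
\dTV(P_\theta,P^0_\theta)\le\frac1{C\theta},\qquad\dTV\big(\pi(\cdot\mid x),Q^0_x\big)\le\frac1{Ct}.
\end{equation}
The event $\{\theta\ge t\}$ has probability $0$ under $P^0_\theta$ and probability $1$ under $Q^0_x$. Taking $h=2\cdot\one_{\{\theta\ge t\}}-1$ gives $\delta^*\ge2-4/C\ge2-\varepsilon$.

\subsubsection*{Step 2: uniform priors on the blocks}

Let $\nu_k$ be uniform on $\Theta_k$, and fix $U\subset\Theta$. For any proper $\nu$,
\begin{equation}\label{eq.D}
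D(\nu,U)=\sum_x\Big|\sum_\theta\nu(\theta)\,p(x\mid\theta)\,\{\one_U(\theta)-\pi(U\mid x)\}\Big| .
\end{equation}
Let $D^0$ be this expression for $\nu=\nu_k$, with $p(x\mid\theta)$ replaced by $P^0_\theta(x)$ and then $\pi(U\mid x)$ replaced by $Q^0_x(U)$. By \eqref{eq.close},
\[
|D(\nu_k,U)-D^0|\le\frac{3}{C\,4^{k-1}}\le4^{1-k}.
\]

Under the joint law $\nu_k(\theta)P^0_\theta(x)$, each triple $(k,s,t)$ has probability at most $1/(kn_k)$, and its contribution to $D^0$ is at most its probability. Call the triple \emph{interior} if $\{t-2^s,\dots,t+2^s-1\}\subset\Theta_k$. For each $s$, fewer than $3\cdot2^s\le3\cdot2^{k-1}$ triples of positive probability are not interior. Altogether, they contribute at most $2^{1-k}$ to $D^0$.

For $t\in\mathbb Z$ and $s\ge0$, put
\[
y_s(t)=2^{-s}\sum_{j=0}^{2^s-1}\one_{U\cap\Theta_k}(t+j).
\]
An interior triple contributes exactly $|y_s(t-2^s)-y_s(t)|/(kn_k)$. Since $y_{s+1}(t-2^s)=\frac12\{y_s(t-2^s)+y_s(t)\}$, the parallelogram identity in $\ell^2(\mathbb Z)$ gives
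\[
\sum_{s=0}^{k-1}\sum_{t\in\mathbb Z}\{y_s(t-2^s)-y_s(t)\}^2=4\sum_{s=0}^{k-1}\big(\|y_s\|_2^2-\|y_{s+1}\|_2^2\big)\le4\|y_0\|_2^2\le4n_k .
\]
There are at most $kn_k$ interior triples. By the Cauchy--Schwarz inequality, their total contribution is at most $2/\sqrt k$. We have shown that
\[
\sup_UD(\nu_k,U)\le\frac2{\sqrt k}+2^{1-k}+4^{1-k}\longrightarrow0 .
\]

\subsubsection*{Step 3: the approximating sequence}

Since $\pi(\theta)\ge1$, we have $\nu_k\le\pi/n_k$. Lemma~\ref{lemma.glue} gives an approximating sequence with $\dTV(\pi_n,\nu_{k_n})\le1/n$. By \eqref{eq.D}, $D(\pi_n,U)\le D(\nu_{k_n},U)+2/n$ for every $U$, and the proposition follows. \qed

\end{document}
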